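# A Sharp Computational Threshold for Counting Frequent Patterns in Random Databases, under Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a database has too many frequent patterns to list, one tries to count them approximately, to sample one, or to find a longest one. We locate the frequency threshold at which counting and sampling become hard on *random* databases. The $n$ rows are independent words of length $m$, with $n$ and $m$ polynomially related. They come from a source that has no forced letter, forgets its past exponentially fast, and has efficiently computable transition probabilities. Let $f$ be the largest letter frequency and $\gamma^*=\ln m/\ln(1/f)$. For thresholds $\gamma\ge(1+\varepsilon)\gamma^*$, approximate counting and sampling are polynomial on almost all databases. For $(\ln\ln n)^3\le\gamma\le(1-\varepsilon)\gamma^*$, if Learning With Errors is exponentially hard, every polynomial-size algorithm fails at all three tasks on almost all databases, even if it may miscount by a factor $\exp(m^{\varepsilon/3})$. A subexponential assumption suffices when $\gamma$ is of order $\gamma^*$. In the hard range we prove more: the normalised logarithm of the number of frequent patterns is asymptotically independent of the verdict of every polynomial-size test. The results apply to Markovian dynamical sources without forced transitions.

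**Keywords:** Data mining, Frequent patterns, Average-case complexity, Approximate counting, Learning With Errors, Dynamical sources.

## 1 Introduction

Frequent pattern mining [Agrawal et al., 1993] looks for combinations of attribute values that are shared by at least $\gamma$ rows of a table. Algorithms behave well when $\gamma$ is large and break down when it is small. Probabilistic analyses account for this through the size of the output [Purdom et al., 2004] [Lhote et al., 2005]. In particular, [Lhote, 2005] lets a probabilistic source emit the rows, so that columns may be correlated. It shows that the average number of frequent patterns is polynomial at linear thresholds and exponential at constant ones.

A large output only rules out listing. A user may still estimate the number of frequent patterns [Boley and Grosskreutz, 2009] [van Leeuwen and Ukkonen, 2014], draw one at random, or ask for a longest one. The published lower bounds that we know for such tasks concern worst-case databases [Gunopulos et al., 2003] [Boley and Grosskreutz, 2009] [Liberty et al., 2016]. They do not say whether a typical database is difficult, or at which thresholds.

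This article answers that question for sources satisfying three conditions [Conditions A, B and C]. The transition occurs at $\gamma^*=\ln m/\ln(1/f)$, which depends on the largest letter frequency $f$ and not on the correlations.

- Above $(1+\varepsilon)\gamma^*$, approximate counting and sampling are easy [Theorem 1].
- In a wide range that stops $O(\ln\ln n)$ below $\gamma^*$, and under a Learning With Errors (LWE) hypothesis, reading the database is of no use for predicting the count [Theorem 2]. No efficient algorithm can even guess whether the count exceeds its median with probability noticeably above $1/2$.

We then check the conditions for dynamical sources without forced transitions [Theorem 3].

The computational threshold of the hard-core model [Weitz, 2006] [Sly, 2010] is a result of the same shape, but its hard instances are built by a reduction. Ours come from the natural distribution, with nothing planted. Lattice assumptions were applied to other natural random problems, namely number partitioning and symmetric perceptrons, in [Vafa and Vaikuntanathan, 2025]. The tools that we borrow are credited in Section 3.3.

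## 2 Model of databases

### 2.1 Frequent pattern mining

A database $B$ is an $n\times m$ matrix over a fixed finite alphabet $\mathcal E$. We fix a nonempty set $\mathcal E_0\subseteq\mathcal E$ of $r$ admissible letters. Questionnaires correspond to $\mathcal E_0=\mathcal E$, and market baskets to $\mathcal E=\{0,1\}$ with $\mathcal E_0=\{1\}$.

A *pattern* is a set of *items* (column, admissible letter) with distinct columns. A row *supports* the pattern if it contains all its items. The pattern is *frequent* if at least $\gamma$ rows support it. We write $F$ for the number of frequent patterns, including the empty one, and $L$ for their maximal length.

For a set $S$ of $\gamma$ rows, let $K_S$ be the number of columns in which all rows of $S$ carry the same admissible letter. Exactly $2^{K_S}$ patterns are supported by all of $S$. With $H=\ln\binom n\gamma$, this gives

$$L=\max_S K_S,\qquad 2^L\le F\le e^H\,2^L. \tag{1}$$

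### 2.2 Model of random databases

As in [Lhote, 2005], the rows are independent words emitted by one source, and $\ln m=\Theta(\ln n)$. A *history* is a possibly empty word $u$ that the source emits as a prefix with positive probability. We write $p(v\mid u)$ for the probability that the next letter is $v$.

**Condition A.** There is $\theta<1$ such that $p(v\mid u)\le\theta$ for all letters $v$ and histories $u$.

**Condition B.** There are $f_v>0$, $C>0$ and $\rho<1$ such that, given any history, the $d$-th following letter equals $v$ with probability within $C\rho^d$ of $f_v$.

**Condition C.** For each fixed $k$, circuits of size $m^{O(1)}$ compute $p(v\mid u)$ to within $m^{-k}$ for $|u|<m$.

We put $f=\max_{v\in\mathcal E_0}f_v$, so that $f\le\theta$, and $\gamma^*=\ln m/\ln(1/f)$.

### 2.3 Model of computation

An *efficient algorithm* is a family of randomised circuits of size $n^{O(1)}$. A *test* is an algorithm that accepts or rejects.

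For a dimension $\ell$, let $q$ be the least prime with $q\ge\ell^2$, and let $\alpha=1/\ell$. An *LWE sample* with secret $c\in\mathbb Z_q^\ell$ is a pair $(a,\ \langle a,c\rangle/q+e \bmod 1)$, where $a$ is uniform in $\mathbb Z_q^\ell$ and $e\sim\mathcal N(0,\alpha^2)$. Fix $\beta\in(1/2,1]$.

**Hypothesis LWE($\beta$).** For every function $s(\ell)=2^{o(\ell^\beta)}$ and all large $\ell$, no circuit of size $s(\ell)$ distinguishes, with advantage $1/s(\ell)$, independent samples with a common uniform secret from independent uniform elements of $\mathbb Z_q^\ell\times\mathbb R/\mathbb Z$.

This is the usual subexponential ($\beta<1$) or exponential ($\beta=1$) LWE assumption. It is supported by the quantum reduction from worst-case lattice problems of [Regev, 2009], and the best known attacks take time $2^{\Omega(\ell)}$.

Our reductions handle real numbers with enough precision to change any acceptance probability by at most $n^{-2}$. Condition C allows this, and we ignore these errors.

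## 3 Main results

### 3.1 Large frequency thresholds

**Theorem 1.** *Assume Conditions A and B. Fix $\varepsilon,c>0$, and let $(1+\varepsilon)\gamma^*\le\gamma\le n$. There is an efficient algorithm which, for all databases outside an event of probability $O(n^{-c})$, returns*

- *an estimate of $F$ that has relative error $O(n^{-c})$ with probability $1-O(n^{-c})$, and*
- *a pattern whose law is within total variation distance $O(n^{-c})$ of the uniform law on frequent patterns.*

### 3.2 Small frequency thresholds

We now suppose that

$$(\ln n)^{1/\beta-1}(\ln\ln n)^3\ \le\ \gamma\ \le\ \gamma^*-\frac{12\ln\ln n}{\ln(1/f)}. \tag{2}$$

For every $\beta>1/2$, this range contains $[\varepsilon\gamma^*,(1-\varepsilon)\gamma^*]$ when $n$ is large. Define $x_0>0$ by $\sqrt{2\pi}\,x_0e^{x_0^2/2}=\binom n\gamma$, and set

$$\mu=m\sum_{v\in\mathcal E_0}f_v^\gamma,\qquad \Delta=\frac{\sqrt\mu}{x_0},\qquad G=\frac{\log_2F-\mu-x_0\sqrt\mu}{\Delta}.$$

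**Theorem 2.** *Assume Conditions A, B and C, Hypothesis LWE($\beta$), and (2). For every efficient test $D$ and every real $y$,*

$$\Pr[D\text{ accepts }B,\ G\le y]=e^{-e^{-y}}\,\Pr[D\text{ accepts }B]+o(1).$$

*The same holds with $L$ in place of $\log_2F$.*

Thus the letter frequencies alone predict $\log_2F$ up to a Gumbel fluctuation of order $\Delta$. No efficient computation on the data reveals anything about that fluctuation.

**Corollary.** *Under the assumptions of Theorem 2, an efficient algorithm*

1. *guesses whether $F$ exceeds its median with probability at most $1/2+o(1)$;*
2. *estimates $\log_2F$ or $L$ within any given error $o(\Delta)$ with probability $o(1)$;*
3. *outputs a longest frequent pattern with probability $o(1)$;*
4. *has an output law at total variation distance $1-o(1)$ from the uniform law on frequent patterns, for all databases outside an event of probability $o(1)$.*

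If $\gamma\le(1-\varepsilon)\gamma^*$, then $\mu\ge m^\varepsilon$. Statement 2 then excludes approximating $F$ within a factor $\exp(m^{\varepsilon/3})$.

Some lower limit on $\gamma$ is necessary. The frequent patterns form a union of $\binom n\gamma$ explicit cubes, so the method of [Karp et al., 1989] approximates $F$ in polynomial time when $\gamma$ is constant.

### 3.3 Plan of proofs

Section 4 proves Theorem 1 by rejection sampling.

At small thresholds, $F$ is governed by a few exceptional sets of rows, which we call records [Section 5]. Conditioning on a record is comparable to a slight tilt of the law of its rows. That tilt is close to one that is invisible on every proper subfamily of $t$ blocks of rows. The latter can be produced from LWE samples without knowing which blocks are concerned [Section 6]. So a test cannot notice an additional record. This is Stein's characterisation of the Poisson law, now valid conditionally on the verdict of the test [Section 7].

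We borrow four ideas.

- Comparing a natural optimum with a planted one goes back to [Juels and Peinado, 2000].
- Lemma 4 is a version of the hardness of sparse-secret LWE [Gupte et al., 2022], proved by the methods of [Goldwasser et al., 2010] and [Brakerski and Döttling, 2020].
- Embedding an instance among fresh rows follows [Hirahara and Shimizu, 2023].
- The Poisson step is the method of [Chen, 1975].

## 4 Counting and sampling at large thresholds

Put $d=\lceil\ln^2n\rceil$. An item of a pattern is *far* if its column exceeds that of the preceding item by more than $d$, and *near* otherwise. The first item is compared with column $0$. A pattern is *spaced* if all its items are far.

The *weight* $\omega(X)$ is the product of $f_v$ over the far items, with letter $v$, and of $\theta$ over the near items. Let $p_X$ be the probability that a row supports $X$. Since $m\rho^d\to0$, Conditions A and B give $p_X\le2\omega(X)$ for every pattern, and $p_X\ge\omega(X)/2$ for spaced patterns.

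Let $A(s)$ count the patterns of weight at least $s$, and $A_0(s)$ the spaced ones. Put $s_0=\min(1,C_1\gamma/n)$ for a large constant $C_1$, and $M=rm+1$.

**Growth of $A$.** Deleting the last item shows that $A_0(fs)\le MA_0(s)$ for $s\le1$.

For $s_0\le s\le1$, the patterns counted by $A_0(s)$ have $O(\ln n)$ items. An item of frequency $f$ can be inserted in $(1-o(1))m$ ways that keep the pattern spaced, and each result arises $O(\ln n)$ times. Hence $A_0(fs)\ge\sqrt m\,A_0(s)$. The two bounds give, for integers $i,h\ge0$,

$$A_0(f^{i-h}s_0)\le M^im^{-h/2}A_0(s_0).$$

Consider a pattern of weight at least $f^is_0$, with $k$ far items and $k'$ near items. Then $k\le i+O(\ln n)$. Deleting the near items leaves a spaced pattern of weight at least $f^{i-\delta k'}s_0$, where $\delta=\ln\theta/\ln f>0$. The original pattern can be recovered in at most $2^{k+k'}(rd)^{k'}$ ways. Since $\sum_{k'}(2rd)^{k'}m^{-\lfloor\delta k'\rfloor/2}\le2\sqrt m$, there is a constant $C_0$ such that

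$$A(f^is_0)\le n^{C_0}(2M)^iA_0(s_0)\qquad(i\ge0). \tag{3}$$

**Heavy patterns.** A nonempty spaced pattern of weight at least $s_0$ has mean support at least $C_1\gamma/2$. By Chernoff's bound, it is infrequent with probability at most $e^{-C_1\gamma/16}$, which is below $n^{-c}$ for large $C_1$. By Markov's inequality, at least $A_0(s_0)/2$ spaced patterns of weight at least $s_0$ are frequent, except with probability $2n^{-c}$.

**Light patterns.** A pattern of weight less than $f^is_0$ is frequent with probability at most

$$\binom n\gamma(2f^is_0)^\gamma\le(2eC_1f^i)^\gamma.$$

As $f^\gamma\le m^{-1-\varepsilon}$, this is at most $m^{-i(1+\varepsilon/2)}$ once $i$ exceeds a constant. Let $\mathcal A$ be the family of patterns of weight at least $f^{i_0}s_0$. By (3), the expected number of frequent patterns outside $\mathcal A$ is at most

$$n^{C_0}A_0(s_0)\sum_{i\ge i_0}(2M)^{i+1}m^{-i(1+\varepsilon/2)}\le n^{-2c}A_0(s_0),$$

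if $i_0$ is a large enough constant.

**The algorithm.** Outside an event of probability $O(n^{-c})$, the family $\mathcal A$ contains all but a fraction $O(n^{-c})$ of the frequent patterns. By (3), a fraction $n^{-O(1)}$ of $\mathcal A$ is frequent.

Dynamic programming counts $\mathcal A$ and samples it uniformly. The state consists of the last column used, the number of near items, and the number of far items with each letter. We draw polynomially many members of $\mathcal A$ and check them in $B$. The proportion of frequent ones, multiplied by $|\mathcal A|$, estimates $F$. The first frequent one is the sample. This proves Theorem 1. ∎

## 5 Records

In Sections 5 to 7 we assume (2) and fix $y$. Put

$$x=x_0+y/x_0,\qquad z=\mu+x\sqrt\mu,\qquad \eta=x/\sqrt\mu,\qquad w=r\theta^\gamma.$$

Then

$$\mu\ge\ln^{12}n,\qquad x^2\sim2H\sim2\gamma\ln n=O(\ln^2n),\qquad\eta=O(\ln^{-5}n),\qquad \frac{e^{-x^2/2}}{x\sqrt{2\pi}}\sim e^{-y-H}.$$

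Moreover, $w$ is smaller than every fixed power of $1/\ln n$.

We use two facts about martingale differences $\xi_j$ with predictable variation $W=\sum_j\mathbb E[\xi_j^2\mid\text{past}]$.

- If all $\xi_j\le a$, then $\Pr[\sum\xi_j\ge h,\ W\le s]\le\exp(-h^2/(2s+2ah/3))$ [Freedman, 1975].
- The Kolmogorov distance between $\sum\xi_j$ and $\mathcal N(0,1)$ is $O\big((\sum\mathbb E\xi_j^4+\mathbb E(W-1)^2)^{1/5}\big)$ [Heyde and Brown, 1970] [Haeusler, 1988].

### 5.1 Regular sets

Fix a set $S$ of $\gamma$ rows. Let $Q$ be their law, and let $\mathcal F_j$ be generated by their first $j$ columns. Let $Y_j$ indicate that they agree on an admissible letter in column $j$. Put

$$\pi_j=\mathbb E[Y_j\mid\mathcal F_{j-1}]\le w,\qquad K=K_S=\sum_jY_j,\qquad V=\sum_j\pi_j.$$

For a nonempty proper subset $T\subset S$, write $i=|S\setminus T|$. Let $W_j$ be the probability that $Y_j=1$ given $\mathcal F_{j-1}$ and the whole rows of $T$, and put $V_T=\sum_jW_j$. Then $W_j$ is $\mathcal F_j$-measurable, $0\le W_j\le\theta^i$, and $\mathbb E[W_j\mid\mathcal F_{j-1}]=\pi_j$.

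**Definition 1.** The set $S$ is *regular* if

- (R1) $|V-\mu|\le\sqrt\mu/\ln^2n$,
- (R2) $K\le\mu+\sqrt\mu\,\ln^2n$,
- (R3) $V_T\le V+\theta^{i/4}x\sqrt\mu$ for every nonempty proper $T\subset S$.

A *record* is a regular set with $K\ge z$.

**Lemma 1.** *Property (R1) fails with probability at most $e^{-\ln^3n}$, and $S$ is irregular with probability $o(e^{-H})$.*

*Proof.* Take $d=\lceil\ln^2n\rceil$. For $j>d$, Condition B and the independence of the rows give

$$\mathbb E[\pi_j\mid\mathcal F_{j-d}]=\mu/m+O(\gamma\rho^d).$$

These errors and the first $d$ columns contribute $o(1)$ to $V-\mu$. Along each residue class modulo $d$, the variables $\pi_j-\mathbb E[\pi_j\mid\mathcal F_{j-d}]$ are martingale differences. They are bounded by $w$, with predictable variation at most $w(\mu+1)$. By Freedman's inequality, their sum exceeds $\sqrt\mu/(2d\ln^2n)$ in absolute value with probability at most $2\exp(-\Omega(1/(w\ln^8n)))$. A union bound over the classes proves the first claim.

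On (R1), the martingale $K-V$ has predictable variation at most $2\mu$. So (R1) holds and (R2) fails with probability $\exp(-\Omega(\ln^4n))$.

The martingale $V_T-V$ has increments at most $\theta^i$ and predictable variation at most $\theta^iV$. So (R1) holds and (R3) fails at $T$ with probability at most

$$\exp\big(-(1-o(1))\theta^{-i/2}x^2/2\big)\le\exp\big(-(1-o(1))H/\sqrt\theta\big).$$

There are only $2^\gamma=e^{o(H)}$ sets $T$. ∎

### 5.2 The tilted law

Let $P$ be the law with density

$$\Lambda=\prod_{j\le m}g_j,\qquad g_j=1+\eta(Y_j-\pi_j),$$

with respect to $Q$. It is a probability law because $\mathbb E_Q[g_j\mid\mathcal F_{j-1}]=1$.

**Lemma 2.** *We have $Q(S\text{ is a record})\sim e^{-y-H}$. For every function $\psi\ge0$ of the rows of $S$,*

$$\mathbb E_Q[\psi\mid S\text{ is a record}]\le O(x)\,\mathbb E_P[\psi;\ V\le2\mu].$$

*Proof.* Expanding the logarithm gives

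$$\ln\Lambda=\eta(K-V)-\tfrac12\eta^2K+O\big((\eta^3+\eta^2w)(K+V)\big).$$

Put $U=(K-z)/\sqrt\mu$. On the event where (R1), (R2) and $K\ge z$ hold, we obtain, uniformly,

$$\ln\Lambda=x^2/2+xU+o(1). \tag{4}$$

We next show that (R1) is also likely under $P$. Let $\sigma$ be the last $j\le m$ with $\pi_1+\dots+\pi_j\le2\mu$. It is a stopping time because $\pi_j$ is predictable, and the failure of (R1) is $\mathcal F_\sigma$-measurable. Since $\mathbb E_Q[g_j^2\mid\mathcal F_{j-1}]\le e^{\eta^2\pi_j}$, the product $g_1\cdots g_\sigma$ has second moment at most $e^{2x^2}$. By Cauchy–Schwarz and Lemma 1, (R1) fails under $P$ with probability $e^{-\Omega(\ln^3n)}$.

Under $P$, the conditional mean of $Y_j$ is $\pi'_j=\pi_j(1+\eta(1-\pi_j))$. On (R1),

$$\sum_j\pi'_j=z+O(\sqrt\mu/\ln^2n),\qquad\sum_j\pi'_j(1-\pi'_j)=\mu\,(1+O(\eta+w)).$$

Both sums are always at most $m$. Apply the Heyde–Brown bound to the differences $(Y_j-\pi'_j)/\sqrt\mu$. It shows that, under $P$, the Kolmogorov distance from $U$ to $\mathcal N(0,1)$ is

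$$O\big((\mu^{-1}+\eta^2+w^2)^{1/5}+\ln^{-2}n\big)=o(1/x).$$

The function $u\mapsto e^{-xu}\mathbf 1[0\le u\le\ln^2n-x]$ has total variation at most $2$, and its Gaussian mean is asymptotic to $1/(x\sqrt{2\pi})$. By (4), the event where (R1), (R2) and $K\ge z$ hold therefore has $Q$-probability asymptotic to $e^{-x^2/2}/(x\sqrt{2\pi})$. Lemma 1 allows us to add (R3), which proves the first claim.

The second claim follows from the first, since $\Lambda\ge e^{x^2/2}/2$ and $V\le 2\mu$ on records. ∎

### 5.3 Records are isolated

Let $S_0$ be the set of the first $\gamma$ rows, and put $n_1=\lfloor\sqrt n\rfloor$.

**Lemma 3.** *Given the rows of $S_0$, the expected number of records $S\ne S_0$ that meet the first $n_1$ rows is $o(1)$, uniformly in the rows of $S_0$.*

*Proof.* By Lemma 2, the sets disjoint from $S_0$ contribute $O(\gamma n_1/n)$.

Now let $T=S\cap S_0$ be nonempty, and put $i=|S\setminus T|$. Given the rows of $S_0$, the difference $K_S-V_T$ is a sum of martingale differences bounded by $1$, with predictable variation at most $V_T$. If $S$ is a record, then

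$$V_T\le\mu(1+2\eta),\qquad K_S-V_T\ge\sqrt\mu\,\big((1-\theta^{i/4})x-\ln^{-2}n\big).$$

By Freedman's inequality, $S$ is a record with conditional probability at most

$$\exp\big(-(1-\theta^{i/4})^2x^2/2+o(1)\big).$$

Put $c_1=(1-\theta^{1/4})^2/4$. For each $i\le c_1\gamma$, there are at most $(\gamma n)^i\le n^{2c_1\gamma}$ sets $S$, and each has probability at most $n^{-(4-o(1))c_1\gamma}$. Their total contribution is $o(1)$.

For $i>c_1\gamma$, we have $x^2\theta^{i/4}=o(1)$, so the probability is $O(xe^{-H})$. At most $\gamma^2e^H/n$ sets meet $S_0$, so these also contribute $o(1)$. ∎

## 6 A record cannot be noticed

We identify a test with its acceptance probability. It is *symmetric* if this probability is invariant under permutations of the rows.

**Proposition.** *Under the assumptions of Theorem 2, every efficient symmetric test $D$ on databases with $n_1$ rows satisfies*

$$\mathbb E[D\mid S_0\text{ is a record}]=\mathbb E[D]+o(1).$$

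We choose the parameters

$$\kappa=\Big\lceil\frac{4\ln\ln n}{\ln(1/\theta)}\Big\rceil,\qquad t=\lfloor\gamma/\kappa\rfloor,\qquad\nu=\lfloor n^{1/8}\rfloor,\qquad\ell=\Big\lfloor\frac{t\ln n}{100\ln\ln n}\Big\rfloor.$$

For large $n$, they satisfy

$$t\to\infty,\qquad t=o(\ell),\qquad \ell\le\ln^2n,\qquad\theta^\kappa\le\ln^{-4}n,\qquad q^\ell\le\nu^{t-1}/n^2.$$

By (2), $\ell^\beta/\ln n\to\infty$. So efficient tests have advantage at most $n^{-k}$ against LWE in dimension $\ell$, for every fixed $k$ and large $n$.

### 6.1 A hidden relation

Let $\mathcal I=(\{1,\dots,t-1\}\times\{1,\dots,\nu\})\cup\{*\}$. Choose $s_1,\dots,s_{t-1}$ independently and uniformly in $\{1,\dots,\nu\}$, and put $J=\{(i,s_i):i<t\}\cup\{*\}$.

A *related vector* $\tau\in(\mathbb R/\mathbb Z)^{\mathcal I}$ has independent uniform coordinates $\tau_b$ for $b\ne*$. Its last coordinate is determined by $\sum_{b\in J}\tau_b=\zeta \bmod 1$, where $\zeta\sim\mathcal N(0,t^2\alpha^2)$ is independent of the former coordinates.

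**Lemma 4.** *An efficient test has advantage $O(1/n)$ in distinguishing $m$ independent uniform vectors from $m$ related vectors that are independent given a common hidden set $J$.*

*Proof.* We change the law of the vectors in three steps.

First, draw independent uniform secrets $c_b\in\mathbb Z_q^\ell$ for $b\in\mathcal I$. Generate each vector as

$$\tau_b=\langle a,c_b\rangle/q+\zeta_b,$$

with a fresh uniform $a$ and fresh independent $\zeta_b\sim\mathcal N(0,t\alpha^2)$. This is indistinguishable from uniform vectors: apply the hypothesis to one secret at a time, adding extra noise.

Second, replace $c_*$ by $-\sum_{i<t}c_{(i,s_i)}$. Two distinct choices of $(s_i)$ give the same sum with probability $q^{-\ell}$. By the leftover hash lemma [Håstad et al., 1999], the joint law of the secrets moves by at most $\frac12(q^\ell/\nu^{t-1})^{1/2}\le1/n$ in total variation. Now $\sum_{b\in J}\tau_b=\zeta \bmod 1$, where $\zeta=\sum_{b\in J}\zeta_b\sim\mathcal N(0,t^2\alpha^2)$.

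Third, condition on $J$ and $\zeta$. The $t-1$ variables $\zeta_b$ with $b\in J\setminus\{*\}$ are Gaussian, with covariance $t\alpha^2(I-\mathbf 1\mathbf 1^{\mathsf T}/t)$. The least eigenvalue of this matrix is $\alpha^2$. For all $b\neq *$, we may therefore write $\zeta_b=e_b+\zeta'_b$, where the $e_b\sim\mathcal N(0,\alpha^2)$ are independent of each other and of $(\zeta,\zeta')$.

Consequently, a reduction that chooses $J$ itself can generate $\tau$ from the LWE values $\langle a,c_b\rangle/q+e_b$, $b\ne*$. It adds $\zeta'_b$ to each of them and computes $\tau_*$ from the relation. Replacing these LWE values by uniform ones, one secret at a time, produces exactly the related vectors. ∎

### 6.2 From vectors to rows

Write $\gamma=\kappa_1+\dots+\kappa_t$ with every $\kappa_i\ge\kappa$. Attach a block of $\kappa_i$ rows to each index $(i,s)$, and a block of $\kappa_t$ rows to $*$. There are $n_2\le\nu\gamma$ rows in all, and the blocks of $J$ contain exactly $\gamma$ of them.

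We use the Fejér kernel

$$\Phi(\tau)=\sum_{|k|<\ell}(1-|k|/\ell)\,e^{2\pi\mathrm ik\tau},$$

which takes values in $[0,\ell]$ and has mean $1$. For a related vector, expansion in Fourier series gives

$$\mathbb E\prod_{b\in J}\Phi(\tau_b)=1+\eta_0,\qquad\eta_0=\sum_{0<|k|<\ell}(1-|k|/\ell)^t\,e^{-2\pi^2k^2t^2\alpha^2}.$$

Since $t=o(\ell)$, the terms $k=\pm1$ show that $\eta_0\ge1$.

We build an $n_2\times m$ matrix $Z$ column by column, using one input vector $\tau$ per column.

1. With probability $1-r\eta/\eta_0$, replace $\tau$ by a fresh uniform vector.
2. Choose $v$ uniformly in $\mathcal E_0$. For each block $b$, let $p_b$ be the product of $p(v\mid u)$ over the current histories $u$ of its rows. Note that $p_b\le\theta^\kappa\le1/\ell$.
3. Independently for each block, write $v$ in all its rows with probability $p_b\Phi(\tau_b)$. Otherwise, draw its next letters from the source, conditioned on not all being $v$.

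This procedure is efficient and does not use $J$.

A block whose coordinate $\tau_b$ is uniform and independent of everything else evolves exactly as the source prescribes, whatever $v$ is. So uniform input vectors yield a random database. Related input vectors yield a matrix $R$, formed by the $\gamma$ rows of the blocks of $J$, together with other rows that are independent source words and are independent of $R$.

Let $P'$ be the law of $R$. We compute its one-step densities with respect to $Q$. Let $I_b$ indicate that block $b$ is filled with $v$ in column $j$. Given the past, $v$ and $\tau$, the density of the new column of $R$ is

$$\prod_{b\in J}\Big(1+(\Phi(\tau_b)-1)\frac{I_b-p_b}{1-p_b}\Big).$$

Any $t-1$ of the coordinates $\tau_b$, $b\in J$, are independent and uniform. On averaging over $\tau$, only the empty product and the full product survive, and after step 1 the latter has coefficient $r\eta$. Averaging also over $v$ gives

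$$g'_j=1+\eta\sum_{v\in\mathcal E_0}\xi_v,\qquad\xi_v=\prod_{b\in J}\frac{I_b-p_b}{1-p_b},$$

where $I_b$ and $p_b$ are taken for the letter $v$. Thus $P'$ has density $\prod_jg'_j$.

**Lemma 5.** *For every function $\psi$ and large $n$, we have $\mathbb E_P[\,|\psi|;\ V\le2\mu]\le(2\,\mathbb E_{P'}\psi^2)^{1/2}$.*

*Proof.* We first compute under $Q$, given $\mathcal F_{j-1}$. Put $Y^v=\prod_{b\in J}I_b$ and $\pi^v=\prod_{b\in J}p_b$, so that $Y_j=\sum_vY^v$ and $\pi_j=\sum_v\pi^v$.

We have $|\xi_v|\le1$ and $\mathbb E\xi_v=0$, and $\xi_v=1$ whenever $Y^v=1$. Hence

$$\operatorname{Var}(\xi_v-Y^v)\le\mathbb E(\xi_v-Y^v)^2=\pi^v\Big(\prod_{b\in J}(1-p_b)^{-1}-1\Big)\le2t\theta^\kappa\pi^v.$$

Now $g'_j-g_j=\eta\sum_v(\xi_v-Y^v+\pi^v)$ and $g'_j\ge1/2$. Therefore

$$\chi_j:=\mathbb E_Q\big[(g_j-g'_j)^2/g'_j\ \big|\ \mathcal F_{j-1}\big]\le4rt\theta^\kappa\eta^2\pi_j.$$

On the event $V\le2\mu$, this gives $\sum_j\chi_j\le8rt\theta^\kappa x^2=o(1)$.

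The successive products of $(g_j/g'_j)^2/(1+\chi_j)$ form a $P'$-martingale with mean $1$. It follows that

$$\mathbb E_{P'}\big[(dP/dP')^2;\ V\le2\mu\big]\le2.$$

Cauchy–Schwarz completes the proof. ∎

### 6.3 Proof of the Proposition

For a matrix $Z$ with at most $n_1$ rows, let $\varphi(Z)$ be the mean of $D-\mathbb E D$ when $Z$ is completed to $n_1$ rows by fresh source words.

Suppose that $Z$ is a random database with $n_2$ rows. The conditional expectations of $D-\mathbb ED$ on disjoint groups of $n_2$ rows are orthogonal, and by symmetry they have the same norm. Bessel's inequality gives

$$\mathbb E\varphi(Z)^2\le1/\lfloor n_1/n_2\rfloor\le n^{-1/3}.$$

An efficient test can accept $Z$ with probability $(1+\varphi(Z)^2)/2$. It runs $D$ on two independent completions and obtains verdicts $D_1,D_2\in\{0,1\}$. It then accepts with probability $\frac12+\frac12(D_1-\mathbb ED)(D_2-\mathbb ED)$, the constant $\mathbb ED$ being hard-wired.

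By Lemma 4, the matrix $Z$ built from related vectors therefore satisfies $\mathbb E\varphi(Z)^2\le2n^{-1/3}$. Its rows outside $R$ are independent source words, so $\varphi(R)=\mathbb E[\varphi(Z)\mid R]$ by symmetry. Jensen's inequality gives $\mathbb E_{P'}\varphi^2\le2n^{-1/3}$.

Lemmas 2 and 5 now yield

$$\big|\,\mathbb E[D\mid S_0\text{ is a record}]-\mathbb ED\,\big|\le\mathbb E_Q\big[\,|\varphi|\ \big|\ S_0\text{ is a record}\big]=O(xn^{-1/6})=o(1).\qquad∎$$

## 7 Proofs of Theorem 2 and its corollary

**Proof of Theorem 2.** Permuting the rows changes neither $F$, nor $L$, nor the law of $B$. We may therefore assume that $D$ is symmetric.

Let $N$ be the number of records and $\lambda=\mathbb EN$. By Lemma 2, $\lambda\to e^{-y}$. Let $B_0$ consist of the last $n-n_1$ rows, and let $N_0$ count the records inside $B_0$. Then $\Pr[N\ne N_0]\le\lambda\gamma n_1/n=o(1)$.

For any $h:\mathbb N\to[0,1]$,

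$$\begin{aligned}
\mathbb E[N\,h(N)\,D]&=\lambda\,\mathbb E[h(N)\,D\mid S_0\text{ is a record}]\\
&=\lambda\,\mathbb E[h(N_0+1)\,D\mid S_0\text{ is a record}]+o(1)\\
&=\lambda\,\mathbb E[h(N_0+1)\,D]+o(1)\\
&=\lambda\,\mathbb E[h(N+1)\,D]+o(1).
\end{aligned}$$

The first line is symmetry, and the second is Lemma 3. For the third, fix $B_0$, which is independent of the rows of $S_0$. Then $N_0$ is a constant, and $D$ becomes an efficient symmetric test on the first $n_1$ rows, so the Proposition applies. Its error is uniform in $B_0$, since the worst $B_0$ for each $n$ can be hard-wired. In particular, we never need to compute $N_0$.

Take $h(0)=0$ and

$$h(k+1)=k!\,\lambda^{-k-1}\Pr[\mathrm{Poisson}(\lambda)>k].$$

This function has values in $[0,1]$ and satisfies $\lambda h(k+1)-kh(k)=\mathbf 1[k=0]-e^{-\lambda}$. Hence

$$\mathbb E\big[\mathbf 1[N=0]\,D\big]=e^{-\lambda}\,\mathbb ED+o(1).$$

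By Lemma 1, all sets of $\gamma$ rows are regular with probability $1-o(1)$. In that case, $N=0$ is equivalent to $L<z=\mu+x_0\sqrt\mu+y\Delta$. The limit law is continuous in $y$, so this proves the claim for $L$.

Finally, (1) gives $\log_2F-L=O(H)=o(\Delta)$, which proves the claim for $F$. ∎

**Proof of the Corollary.** The median of $G$ tends to that of the Gumbel law. Theorem 2, applied to the guess, gives statement 1.

For statement 2, normalise the estimate as in the definition of $G$. Fix $\delta>0$ and a large constant $Y$, and cut $[-Y,Y]$ into intervals of length at most $\delta$. Apply Theorem 2 to the finitely many tests that ask whether the estimate lies in a given interval. The Gumbel density is at most $1$, so the probability of success is at most

$$3\delta+\Pr[|G|>Y-1]+o(1).$$

Let $\delta\to0$ and $Y\to\infty$. The same argument applies to $L$, and statement 3 follows.

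For statement 4, call a frequent pattern *bad* if it is supported by some set $S$ of $\gamma$ rows with $K_S<L-2H/\ln2$. There are at most $e^H\,2^{L}e^{-2H}\le e^{-H}F$ bad patterns. From any other frequent pattern, we can choose $\gamma$ supporting rows and compute $K_S$. This estimates $L$ within $O(H)=o(\Delta)$.

By statement 2, an efficient algorithm outputs a frequent pattern that is not bad with probability $o(1)$. The uniform law gives these patterns mass at least $1-e^{-H}$. Markov's inequality over $B$ concludes. ∎

## 8 Dynamical databases

A dynamical source [Vallée, 2001] is given by a compact interval $I$, a finite partition into intervals $I_v$, a map $T$ and an initial density $\psi_0$. It draws a point according to $\psi_0$ and emits the names of the intervals visited by its orbit.

We assume that $T$ is monotone on each $I_v$, extends to a $C^2$ map on the closure of $I_v$, and satisfies $|T'|\ge1/\rho_0>1$. As in [Lhote, 2005], the source is *Markovian* if each $T(I_v)$ is a union of intervals of the partition, up to endpoints. It is *irreducible* if its transition matrix has a positive power.

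**Theorem 3.** *Consider a Markovian irreducible dynamical source with a positive Lipschitz initial density. Suppose that each $T(I_v)$ covers at least two intervals of the partition. Then Conditions A, B and C hold. Hence Theorem 1 applies, and so do Theorem 2 and its corollary under LWE($\beta$) and (2).*

*Proof.* After a nonempty history $u$ ending in $v$, the current point has a density $\psi_u$ on $T(I_v)$. It is proportional to $|h_u'|\cdot\psi_0\circ h_u$, where $h_u$ is the inverse branch of $T^{|u|}$ associated with $u$.

Inverse branches of depth $k$ contract by $\rho_0^k$. By the chain rule, $\ln\psi_u$ is therefore Lipschitz on its support, uniformly in $u$. Each interval in the support thus has conditional probability bounded away from zero. There are at least two such intervals, which gives Condition A.

The densities $\psi_u$ have uniformly bounded variation. The density transformer of an irreducible Markovian map has a spectral gap on functions of bounded variation, with a positive invariant density [Baladi, 2000, Chapter 3]. Its iterates applied to $\psi_u$ converge exponentially fast, uniformly in $u$. This gives Condition B.

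Finally, write $u=u'u''$ with $|u''|=k$. Then $\psi_u$ is proportional to $|h_{u''}'|\cdot\psi_{u'}\circ h_{u''}$, and the second factor is constant up to a factor $1+O(\rho_0^k)$. So the last $k$ letters determine $p(v\mid u)$ within $O(\rho_0^k)$. For $k=O(\ln m)$, these values fit in a table of polynomial size. This gives Condition C. ∎

The conditions can also be checked directly for finite irreducible aperiodic Markov chains whose transition probabilities are all below $1$. In particular, they hold for independent uniform bits. For these bits, $\gamma^*=\log_2m$.

## 9 Conclusion

Under the LWE hypothesis, the difficulty of mining at small thresholds is not only a matter of output size. It persists for questions with short answers, on typical databases. For counting and sampling, it ends at $(1+o(1))\gamma^*$.

Our results do not cover the window between $\gamma^*-O(\ln\ln n)$ and $(1+\varepsilon)\gamma^*$, unbounded thresholds below the range (2), or sources with forced letters. We also make no claim about finding a longest pattern above $\gamma^*$.
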